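# Teaching Threshold Functions with a Common Key

Claude

*Autonomous unpublished manuscript*

**Abstract** Shinohara and Miyano showed that every $n$-argument threshold function with weights 0 and 1 has a key, or teaching set, of size at most $2n$. This paper asks how large a set must be if it is to be a key to all these functions at once. We prove that the minimum size is $\Theta(n^{3/2})$. Equivalently, this is the number of non-adaptive membership queries needed to learn the class when computation time is not restricted. If both the threshold and the number of relevant arguments are given in advance, $O(n\log^3 n)$ examples suffice.

**Keywords:** Teaching, Threshold Function, Non-adaptive Learning, Membership Query, Group Testing.

## 1 Introduction

A key is a set of examples which distinguishes a target from all other concepts of its class. Shinohara and Miyano [9, Theorem 3] gave keys of size at most $2n$ for the class THRESHOLD of threshold functions with weights 0 and 1. Their teacher chooses the points after seeing the target. In this paper we determine how far the theorem extends to a teacher who must fix the points first and label them afterwards. We call such a set of points a common key.

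A common key is the same thing as a set of non-adaptive membership queries which identifies every concept. For THRESHOLD, the best upper bound we know is $O(n^2)$, due to Hegedüs and Indyk [5], and counting gives a linear lower bound. For weights in $\{0,\ldots,t\}$, Abboud et al. [2] proved a lower bound of order $n^t$, and Abasi, Abdi and Bshouty [1] gave a non-adaptive algorithm with $n^{O(t^3)}$ queries. Neither result narrows the gap at $t=1$.

We first show that $\Omega(n^{3/2})$ points are necessary. This holds even for randomized learners, and even if the threshold is known to be $\lceil n/4\rceil$ or the number of relevant arguments is known to be $\lfloor n/2\rfloor$. We then show that a common key of size $O(n^{3/2})$ exists. The construction is probabilistic, and we do not bound the time needed to recover the target from its labels.

We also consider the case where both parameters are known, which is a form of threshold group testing. For $b$ relevant arguments and a suitable threshold, De Marco et al. [3] obtained $O(b^{3/2}\log(n/b))$ tests. We obtain $O(n\log^3 n)$ for every $b$ and every threshold. This is smaller when $b$ is a constant fraction of $n$, and it is then optimal up to the logarithmic factors.

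Some of the ideas have precedents. The lower bound adapts the entropy method for coin weighing [4]. Locating a threshold along a chain of examples is standard [1], as is isolating elements by random sets [8]. The relation between the distance of two vectors and the number of one-bit measurements separating them is studied in [7]. The main step here is to let both the number of chains and the spacing of their examples depend on the distance between the two functions to be separated.

## 2 Preliminaries on Keys

Let $[n]=\{1,\ldots,n\}$, where $n\ge2$. A bit vector of length $n$ is identified with a subset of $[n]$ and called a *point*. A *chain* is a sequence of points in which each is obtained from the preceding one by adding one element. We write $\log$ for the binary logarithm.

**Definition 1** For $A\subseteq[n]$ and $0\le k\le|A|$, the *threshold function* $Th_k(A)$ has value 1 at $x$ if $|x\cap A|\ge k$, and value 0 otherwise. $C_n$ denotes the class of all these functions. For $1\le k\le b\le n$, let
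$$C_n(b,k)=\{Th_k(A)\mid |A|=b\}.$$
The unions of these subclasses over $k$ and over $b$ are denoted by $C_n(b,*)$ and $C_n(*,k)$, respectively.

If $k\ge1$, the function $Th_k(A)$ determines $A$, since $A$ is the union of its minimal positive points.

**Definition 2** A point $x$ *separates* $f$ and $g$ if $f(x)\ne g(x)$. A set $T$ of points is a *key* to $f$ in a class $C$ if every other function of $C$ is separated from $f$ by a member of $T$. It is a *common key* for $C$ if it is a key to every $f\in C$. The minimum size of a common key is denoted by $\kappa(C)$.

We use the following standard estimates. For $1\le D\le n$ and $c\ge1$,
$$\bigl|\{x\subseteq[n] : |x|\le cD\}\bigr|\le (en/D)^{cD}. \tag{1}$$
If $Z$ is binomial with mean $\mu>0$, and $u\ge0$, then
$$\Pr[Z\ge\mu+u]\le e^{-u^2/(2\mu+2u/3)},\qquad \Pr[Z\le\mu-u]\le e^{-u^2/(2\mu)}. \tag{2}$$
If $Z$ counts the successes in $m$ draws, with or without replacement, then both tails are also at most $e^{-2u^2/m}$ by Hoeffding's inequality [6].

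**Proposition 1** Let $Y$ be a constant plus a sum of independent random variables, each with values in $\{0,1\}$ or in $\{0,-1\}$. If $Y$ has variance $v>0$, then
$$\Pr\bigl[\,|Y|\ge\sqrt v/2\,\bigr]\ge\frac1{45+15/v}.$$

**Proof** Let $\mu=\mathrm E Y$. By independence, $\mathrm E(Y-\mu)^4\le3v^2+v$. Hence
$$\mathrm EY^4\le8(\mu^4+3v^2+v)\le 8(3+1/v)(\mathrm EY^2)^2.$$
The Paley–Zygmund inequality gives
$$\Pr[Y^2\ge \mathrm EY^2/4]\ge \frac9{16}\cdot\frac{(\mathrm EY^2)^2}{\mathrm EY^4}\ge\frac{9}{128(3+1/v)}.$$
The assertion follows since $\mathrm EY^2\ge v$. □

## 3 A Lower Bound

A *non-adaptive learner* chooses all its points, possibly at random, before it receives any label. It then outputs a function. The following theorem rests on the fact that the label of a fixed point is nearly predictable for most values of an unknown parameter.

**Theorem 1** Let $n$ be sufficiently large, and let $C$ be either of the following classes:

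(a) $C_n(*,\lceil n/4\rceil)$.

(b) $C_n(\lfloor n/2\rfloor,*)$.

If a non-adaptive learner uses at most $m$ points and identifies each $f\in C$ with probability at least $2/3$, then $m\ge n^{3/2}/100$. In particular, $\kappa(C_n)\ge\kappa(C)\ge n^{3/2}/100$.

**Proof** We choose a random parameter $\lambda$ and a random set $A$ as follows.

In case (a), let $k=\lceil n/4\rceil$ and let $\lambda$ be uniform in $[1/2,3/4]$. Put each element into $A$ independently with probability $\lambda$. Then $\Pr[|A|<k]\le e^{-n/8}$.

In case (b), let $b=\lfloor n/2\rfloor$ and let $\lambda=k$ be uniform in $\{1,\ldots,b\}$. Let $A$ be an independent uniform $b$-subset of $[n]$.

In both cases let $f(x)=1$ if and only if $|x\cap A|\ge k$. Let $H$ denote entropy in bits and $h$ the binary entropy function. Since $h(3/4)>0.8$ and $\log\binom nb=n-O(\log n)$, we have $H(A\mid\lambda)\ge0.8n$.

Fix the random choices of the learner so that its output determines $A$ with error probability at most $1/3+o(1)$. Let $T$ be the resulting set of points. Fano's inequality and the subadditivity of entropy give
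$$0.8n\le\sum_{x\in T}H(f(x)\mid\lambda)+1+(1/3+o(1))n. \tag{3}$$

We bound each summand. The empty point contributes 0. For $x\neq\emptyset$ and fixed $\lambda$, put
$$q=\Pr[f(x)=1\mid\lambda],\qquad u=k-\tfrac12-\mathrm E\bigl[\,|x\cap A|\ \big|\ \lambda\bigr].$$
Hoeffding's inequality gives $\min(q,1-q)\le e^{-2u^2/|x|}$. Therefore
$$h(q)\le2\sqrt{q(1-q)}\le2e^{-u^2/|x|}.$$

In case (a), a point with $|x|<k$ contributes 0. Otherwise $|x|\ge n/4$, and
$$H(f(x)\mid\lambda)\le4\int_{-\infty}^{\infty}2e^{-(k-1/2-\lambda|x|)^2/|x|}\,d\lambda=8\sqrt{\pi/|x|}\le16\sqrt{\pi/n}.$$

In case (b), the values of $u$ for $k=1,\ldots,b$ are spaced by 1. Hence, for large $n$,
$$H(f(x)\mid\lambda)\le\frac{2\bigl(1+\sqrt{\pi|x|}\bigr)}{b}\le16\sqrt{\pi/n}.$$

Now (3) yields $16m\sqrt{\pi/n}\ge(7/15-o(1))n$, and so $m\ge n^{3/2}/100$. □

Thus the linear bound of [9] depends on the teacher's seeing the target before choosing the points.

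## 4 Making a Small Common Key

This section shows that Theorem 1 is tight up to a constant factor. The subsections below make the following observations precise.

- If the relevant sets of two functions differ in about $D$ elements, a random chain can be thinned to $O(n/\sqrt D)$ points for the purpose of separating them.
- About $D\ln(en/D)$ chains suffice for all such pairs, although there may be exponentially many pairs even for $D=1$.
- Very small thresholds require additional points, but only $O(n\log^3n)$ of them.

### 4.1 Ladders and trees

**Definition 3** A pair $f=Th_j(A)$, $g=Th_k(B)$ is *normal* if
$$j,k\ge1,\qquad A\ne B,\qquad |A|\ge|B|,\qquad k\le(|B|+1)/2.$$
For a normal pair we write
$$P=A-B,\quad N=B-A,\quad d=|P|,\quad b=|B|,\quad \rho=k/b,\quad \sigma=\sqrt{\rho d}.$$
Its *scale* is the power of two $D$ with $D\le d<2D$. For a point $x$, let
$$\delta(x)=(|x\cap A|-j)-(|x\cap B|-k)=|x\cap P|-|x\cap N|+k-j.$$

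Note that $d\ge1$ and $|N|\le d$. The function $\delta$ does not depend on $A\cap B$.

A *clock* $\omega$ assigns independent uniform times $\omega_i\in(0,1)$ to the elements $i\in[n]$. The times are distinct with probability 1, and we order the elements by them. Let $x(t)=\{i\mid\omega_i\le t\}$.

**Definition 4** Let $D\le n$ be a power of two and let $p\in\{1,1/2,\ldots,1/D\}$. The *ladder* for $\omega$, $D$ and $p$ consists of $x(p)$ and all initial segments of $x(p)$ whose size is a multiple of
$$s=\bigl\lceil\sqrt{pD}/40\bigr\rceil,$$
including $\emptyset$. Its members are called *rungs*, and $s$ is its *step*.

**Definition 5** The *tree* on a set $U$ is empty if $U=\emptyset$, and is $\{U\}$ if $|U|=1$. Otherwise, split $U$ into two parts $U_1,U_2$ whose sizes differ by at most 1. The tree on $U$ consists of the trees on $U_1$ and $U_2$, a chain from $U_1$ to $U$, and a chain from $U_2$ to $U$.

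By induction, the tree on a nonempty set $U$ has at most $|U|(1+\lceil\log|U|\rceil)$ members. It contains a chain from $\{i\}$ to $U$ for every $i\in U$.

Let $F(\omega,D)$ be the union of all ladders for $\omega$ and $D$, together with the tree on $x(1/(8D))$. A ladder has at most $|x(p)|/s+2$ rungs, so its expected size is at most $40n\sqrt{p/D}+2$. Summing over $p$, we obtain
$$\mathrm E\,|F(\omega,D)|=O\!\left(\frac n{\sqrt D}+\frac{n\log n}D\right). \tag{4}$$

For a normal pair, let $\tau$ be the $k$th smallest time of an element of $B$. This is the time at which $g(x(t))$ changes from 0 to 1.

**Proposition 2** Let $f,g$ be a normal pair of scale $D$. If $\tau\le8\rho$ and $|\delta(x(\tau))|\ge\sigma/10$, then a member of $F(\omega,D)$ separates $f$ and $g$.

**Proof** Let $p$ be the least member of $\{1,1/2,\ldots,1/D\}$ with $p\ge\min(1,8\rho)$, and let $s$ be the step of its ladder. If $p=1/D$, then $s=1$. Otherwise $p<16\rho$. In both cases $s\le\lceil\sigma/10\rceil$.

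Put $y=x(\tau)$. Since $\delta(y)$ is an integer, $|\delta(y)|\ge s$. Since $|y\cap B|=k$, we have $\delta(y)=|y\cap A|-j$.

As $\tau\le p$, there are consecutive rungs $y^-,y^+$ with $y^-\subsetneq y\subseteq y^+$. They differ in at most $s$ elements, and $g(y^-)=0$, $g(y^+)=1$. If $\delta(y)\ge s$, then $|y^-\cap A|\ge j$, so $y^-$ separates the pair. If $\delta(y)\le-s$, then $|y^+\cap A|\le (j-s)+(s-1)<j$, so $y^+$ separates it. □

### 4.2 Far pairs

We fix the constants
$$\beta=10^{-4},\qquad\gamma=\beta/16,\qquad\Lambda=40/(\beta\gamma^2).$$
A normal pair is *far* if $b\le\Lambda d$, and *near* otherwise.

**Proposition 3** There is an absolute constant $\beta'>0$ such that every far pair of scale $D$ is separated by a member of $F(\omega,D)$ with probability at least $\beta'$.

**Proof** We first show that
$$\Pr\bigl[\rho/4\le\tau\le\min(1/2,8\rho)\bigr]\ge1/4. \tag{5}$$
The mean of $|x(\rho/4)\cap B|$ is $k/4$, so $\Pr[\tau<\rho/4]\le1/4$ by Markov's inequality. Since $k\le(b+1)/2$, symmetry gives $\Pr[\tau>1/2]\le1/2$. If $8\rho<1/2$, then $|x(8\rho)\cap B|$ has mean $8k$ and variance at most $8k$. In that case Chebyshev's inequality gives $\Pr[\tau>8\rho]\le8/49<1/2$. These estimates prove (5).

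Now fix the times of the elements of $B$ so that the event in (5) occurs. This determines $\tau$, while the times of the elements of $P$ remain independent and uniform. Hence $\delta(x(\tau))$ is a constant plus a binomial variable of variance
$$v=d\tau(1-\tau)\ge\sigma^2/8\ge d/(8b)\ge1/(8\Lambda).$$
By Proposition 1, with conditional probability at least $1/(45+120\Lambda)$ we have
$$|\delta(x(\tau))|\ge\sqrt v/2\ge\sigma/10.$$
Proposition 2 then applies, so we may take $\beta'=1/(180+480\Lambda)$. □

### 4.3 Near pairs

There are too many near pairs for a constant success probability to suffice. We therefore split success into two events. The first is described by little information. The second involves the whole set $B$, but it fails with a probability which decreases exponentially in $b/D$.

**Proposition 4** For every near pair of scale $D$, one can define *good* clocks and *regular* clocks so that the following hold:

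(a) The definition of a good clock depends on the pair only through $(P,N,j,k,b)$. A clock is good with probability at least $\beta$.

(b) The definition of a regular clock depends on the pair only through $(B,k,d)$. A clock is irregular with probability at most $2e^{-\gamma^2b/(6D)}$.

(c) If $\omega$ is good and regular, then a member of $F(\omega,D)$ separates the pair.

**Proof** Since $b>\Lambda\ge50$, we have $\rho\le0.51$. We distinguish two cases according to $\sigma$, which is determined by $k$, $b$ and $d$.

*Case 1: $\sigma\ge1/10$.* Put $\varepsilon=\gamma/\sigma\le1/2$ and
$$W=[(1-\varepsilon)\rho,\ (1+\varepsilon)\rho]\subset(0,1).$$
Call a clock good if $|\delta(x(t))|\ge\sigma/10$ for all $t\in W$, and regular if $\tau\in W$. Then (c) follows from Proposition 2.

The variance of $\delta(x(\rho))$ is at least $d\rho(1-\rho)\ge0.49\sigma^2\ge0.0049$. By Proposition 1,
$$\Pr\bigl[\,|\delta(x(\rho))|\ge0.35\sigma\,\bigr]\ge2\beta.$$
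The expected number of elements of $P\cup N$ with times in $W$ is at most $2d\cdot2\varepsilon\rho=4\gamma\sigma$. By Markov's inequality, this number is less than $\sigma/4$ except with probability at most $16\gamma=\beta$. It bounds $|\delta(x(t))-\delta(x(\rho))|$ for all $t\in W$. Hence a clock is good with probability at least $\beta$, which proves (a).

The numbers of elements of $B$ with times at most $(1-\varepsilon)\rho$ and at most $(1+\varepsilon)\rho$ have means $(1-\varepsilon)k$ and $(1+\varepsilon)k$. Applying (2) with $u=\varepsilon k$, we get
$$\Pr[\tau\notin W]\le2e^{-\varepsilon^2k/3}=2e^{-\gamma^2b/(3d)}\le2e^{-\gamma^2b/(6D)}.$$
This proves (b).

*Case 2: $\sigma<1/10$.* Put $U=x(1/(8D))$. Call a clock regular if $|U\cap B|\ge k$. The mean of $|U\cap B|$ is $b/(8D)$, whereas $k=\sigma^2b/d<b/(100D)$ is less than half of this mean. By (2), a clock is irregular with probability at most $e^{-b/(64D)}$. This proves (b).

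Suppose that $j>k$. Call a clock good if $U\cap P=\emptyset$. This has probability at least $1-d/(8D)\ge3/4$. If the clock is also regular, the tree on $U$ contains a point $x$ with $|x\cap B|=k$. Since $x$ avoids $P$, we have $|x\cap A|\le k<j$. Thus $g(x)=1$ and $f(x)=0$.

Suppose that $j\le k$. Call a clock good if $U\cap N=\emptyset$ and $U\cap P\ne\emptyset$. This has probability at least $\frac34(1-e^{-1/8})>\beta$. If the clock is also regular, choose $i\in U\cap P$ and follow the chain from $\{i\}$ to $U$ in the tree. It contains a point $x$ with $|x\cap B|=k-1$. Since $x$ avoids $N$ and contains $i$, we have $|x\cap A|\ge k\ge j$. Thus $f(x)=1$ and $g(x)=0$.

This proves (a) and (c) in Case 2. □

### 4.4 The size of a common key

**Theorem 2** $\kappa(C_n)=\Theta(n^{3/2})$.

**Proof** The lower bound is Theorem 1. For each power of two $D\le n$, put
$$L_D=D\ln(en/D),\qquad K_D=\lceil c_0L_D\rceil,$$
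where $c_0$ is a sufficiently large absolute constant. Note that $L_D\ge D$ and $L_D\ge\ln n$. Take $K_D$ independent clocks for each $D$, and let $T_0$ be the union of all the corresponding families $F(\omega,D)$.

By (4),
$$\mathrm E|T_0|=O\Bigl(n\sum_D\sqrt D\ln(en/D)+n\log n\sum_D\ln(en/D)\Bigr).$$
The first sum is $O(\sqrt n)$ because $D$ runs through powers of two. The second is $O(\log^2n)$. Hence $\mathrm E|T_0|=O(n^{3/2})$.

We show that $T_0$ separates all normal pairs with high probability. Fix $D$, write $K=K_D$ and $L=L_D$, and consider three possible failures among the clocks chosen for $D$.

(i) *Some far pair of scale $D$ is not separated.* For such a pair, $|A|,|B|\le2(\Lambda+1)D$. By (1) and $n\le e^L$, there are at most $e^{(4\Lambda+6)L}$ of these pairs. By Proposition 3, this failure has probability at most
$$e^{(4\Lambda+6)L-\beta'K}.$$

(ii) *Some near pair of scale $D$ has at most $\beta K/2$ good clocks.* By (1), there are at most $e^{7L}$ tuples $(P,N,j,k,b)$. By Proposition 4(a) and (2), this failure has probability at most
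$$e^{7L-\beta K/8}.$$

(iii) *Some near pair of scale $D$ has at least $\beta K/2$ irregular clocks.* For a fixed triple $(B,k,d)$, Proposition 4(b) bounds the probability by
$$2^K\bigl(2e^{-\gamma^2b/(6D)}\bigr)^{\beta K/2}
\le4^Ke^{-\beta\gamma^2Kb/(12D)}
\le e^{-\beta\gamma^2Kb/(24D)}
\le(en/D)^{-c_0\beta\gamma^2b/24}.$$
The second inequality uses $b/D>\Lambda$. For a given $b$, the number of triples is at most $\binom nb b^2\le(en/D)^{3b}$. If $c_0\beta\gamma^2/24\ge13$, this failure has probability at most
$$\sum_{b>D}e^{-10b}\le e^{-10D}.$$

For large $c_0$, the probabilities in (i) and (ii) are also at most $e^{-10D}$. The total over all $D$ is then less than $1/100$.

If no failure occurs, every near pair has a clock which is both good and regular. By Proposition 4(c), $T_0$ then separates all normal pairs. By Markov's inequality, $|T_0|\le10\,\mathrm E|T_0|$ with probability at least $9/10$. We can therefore fix a family $T_0$ of size $O(n^{3/2})$ which separates all normal pairs.

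Let $T$ consist of the members of $T_0$, their complements, and one chain from $\emptyset$ to $[n]$. Consider two distinct functions $f=Th_j(A)$ and $g=Th_k(B)$ with $|A|\ge|B|$.

If $j=0$ or $k=0$, then $\emptyset$ separates them. If $A=B$, a member of the chain separates them. If the pair is normal, a member of $T_0$ separates them. In the remaining case $k>(|B|+1)/2$, and the dual functions
$$x\mapsto1-f([n]-x),\qquad x\mapsto1-g([n]-x)$$
are $Th_{|A|-j+1}(A)$ and $Th_{|B|-k+1}(B)$. These form a normal pair. Some $x\in T_0$ separates them, and so $[n]-x$ separates $f$ and $g$. Hence $T$ is a common key. □

### 4.5 When both parameters are known

If $b$ and $k$ are both fixed, we know approximately where the time $\tau$ will fall. Most rungs can then be discarded.

**Theorem 3** $\kappa(C_n(b,k))=O(n\log^3n)$, uniformly for $1\le k\le b\le n$.

**Proof** By passing to dual functions, we may assume $k\le(b+1)/2$. Any two distinct functions of $C_n(b,k)$ then form a normal pair, with the same value $\rho=k/b$ and with $d\le b$. Only scales $D\le b$ are needed.

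In $F(\omega,D)$ we keep the tree and a part of the one ladder used in Proposition 2. We keep two consecutive rungs of that ladder whenever their difference contains an element with time in
$$W_D=\bigl[\rho-4\sqrt{\rho/D},\ \rho+4\sqrt{\rho/D}\,\bigr].$$
Proposition 2 remains valid under the additional assumption $\tau\in W_D$.

In Case 1 of Proposition 4, we have $\varepsilon\rho=\gamma\sqrt{\rho/d}$, so $W\subseteq W_D$. Case 2 uses only the tree. Thus Proposition 4 remains valid.

The time $\tau$ is the $k$th smallest of $b$ independent uniform variables. Its mean $k/(b+1)$ is within $\sqrt{\rho/D}$ of $\rho$, and its variance is
$$\frac{k(b-k+1)}{(b+1)^2(b+2)}\le\frac\rho b\le\frac\rho D.$$
Hence $\Pr[\tau\notin W_D]\le1/9$ by Chebyshev's inequality. The event in (5), together with $\tau\in W_D$, therefore has probability at least $1/4-1/9>1/8$. So Proposition 3 remains valid with $\beta'/2$ in place of $\beta'$. After enlarging $c_0$, the estimates (i)–(iii) in the proof of Theorem 2 apply to the reduced families.

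It remains to count the points. The elements with times in $W_D$ are consecutive in the order of the clock, and their expected number is at most $8n\sqrt{\rho/D}$. The ladder has $p\ge\rho$, so its step is at least $\sqrt{\rho D}/40$. Hence the expected number of rungs kept is at most $320n/D+3$. The tree has expected size $O((n/D)\log n)$. The expected total is
$$O\Bigl(\sum_DK_D\,\frac{n\log n}{D}\Bigr)=O(n\log^3n).$$
Markov's inequality completes the proof as before. □

For $b=\lfloor n/2\rfloor$, counting gives $\kappa(C_n(b,k))\ge\log\binom nb=\Omega(n)$. In this case Theorem 3 is optimal up to its logarithmic factors.

The table below collects the bounds. Each entry is for the worst value of the information given.

| Known when the points are chosen | Number of points |
|---|---|
| the target function | at most $2n$ [9] |
| the threshold and the number of relevant arguments | $\Omega(n)$ and $O(n\log^3n)$ |
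| the threshold only | $\Theta(n^{3/2})$ |
| the number of relevant arguments only | $\Theta(n^{3/2})$ |
| nothing | $\Theta(n^{3/2})$ |

## 5 Conclusion

For threshold functions with weights 0 and 1, a teacher who fixes the points before seeing the target needs $\Theta(n^{3/2})$ of them. Knowing one of the two parameters does not reduce this order in the worst case, while knowing both brings it close to linear.

Our bounds concern the number of examples only. We leave open whether a common key of size $O(n^{3/2})$ can be constructed deterministically in polynomial time, and whether the target can be recovered from such a key in polynomial time.

## References

[1] Abasi, H., Abdi, A.Z., and Bshouty, N.H., "Learning Boolean halfspaces with small weights from membership queries", in Algorithmic Learning Theory (ALT 2014), LNAI 8776, Springer, pp. 96–110, 2014.

[2] Abboud, E., Agha, N., Bshouty, N.H., Radwan, N., and Saleh, F., "Learning threshold functions with small weights using membership queries", in Proceedings of the 12th Annual Conference on Computational Learning Theory, pp. 318–322, 1999.

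[3] De Marco, G., Jurdziński, T., Kowalski, D.R., Różański, M., and Stachowiak, G., "Subquadratic non-adaptive threshold group testing", Journal of Computer and System Sciences, Vol. 111, pp. 42–56, 2020.

[4] Erdős, P. and Rényi, A., "On two problems of information theory", Publications of the Mathematical Institute of the Hungarian Academy of Sciences, Vol. 8, pp. 229–243, 1963.

[5] Hegedüs, T. and Indyk, P., "On learning disjunctions of zero-one threshold functions with queries", in Algorithmic Learning Theory (ALT 1997), LNAI 1316, Springer, pp. 446–460, 1997.

[6] Hoeffding, W., "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association, Vol. 58, pp. 13–30, 1963.

[7] Jacques, L., Laska, J.N., Boufounos, P.T., and Baraniuk, R.G., "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors", IEEE Transactions on Information Theory, Vol. 59, No. 4, pp. 2082–2102, 2013.

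[8] Komlós, J. and Greenberg, A.G., "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels", IEEE Transactions on Information Theory, Vol. 31, No. 2, pp. 302–306, 1985.

[9] Shinohara, A. and Miyano, S., "Teachability in computational learning", New Generation Computing, Vol. 8, pp. 337–347, 1991.
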